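# UNIFORM MIXING AT TEMPERATURE 1/t IS AN OPTIMAL DETERMINISTIC ORACLE METHOD FOR MAXIMUM STATE ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum state entropy (MaxEnt) methods alternate between building an intrinsic reward from past policies and training an agent on it. An iteration can cost a full training run, yet the guarantees for the policy-mixing methods MaxEnt-H and MaxEnt-Veritas ask for more iterations than there are states. How many iterations are really needed?

We determine the minimax answer for deterministic methods with exact oracles. Let $K$ bound the trajectory KL divergence of a maximum entropy policy from the initial policy. With a uniform initial policy, one can take $K=\gamma\log|\mathcal A|/(1-\gamma)$. We prove that uniform mixing, with an exact entropy-regularized planner at temperature $1/t$, has entropy gap at most $K/T$ after $T$ iterations. This holds in every finite MDP, and in bounded continuous spaces with bounded densities when the planner's maxima exist. We then prove that no deterministic method that alternates exact value queries and state distribution queries has a smaller worst-case gap. This holds for all rewards, temperatures and mixing weights, and for any fixed number of parallel queries. The minimax gap is therefore exactly $K/T$. For $\delta$-accurate oracles on finite MDPs, our bound acquires an additive error and a factor $O(1+\log|\mathcal S|/\log(1/\delta))$. In an explicit parameter range this factor is necessary, even for randomized methods with bounded reward-to-temperature ratio.

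## 1 INTRODUCTION

An agent with no extrinsic reward can explore by maximizing the entropy of the states it visits. Hazan et al. (2019) do this by repeatedly solving an MDP whose reward is the negative log-density of a mixture of earlier policies (MaxEnt-H). Liu & Abbeel (2021) use a nearest-neighbor reward and refresh it after every training step (MaxEnt-LA). The paper *Rethink Maximum State Entropy* (Anonymous) places both methods in one pipeline. It recommends mixing past policies uniformly and training to convergence between reward updates, and calls the result MaxEnt-Veritas (MaxEnt-V).

That paper also identifies the main gap between theory and practice. MaxEnt-H is run for at most 30 iterations on up to $1.9\times10^8$ states, while its guarantee needs more iterations than states. The authors ask for a meaningful guarantee at a realistic number of iterations. Their own bound is of order $\beta\log T/T$, where $\beta$ is a smoothness constant. For Shannon entropy $\beta\ge|\mathcal S|$, so the question remains.

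**Algorithm 1** MaxEnt pipeline with weights and temperatures

**Require:** Initial policy $\pi_0$, weights $w_0,w_1,\ldots>0$, temperatures $\tau_1,\tau_2,\ldots\ge0$. Put $W_t=\sum_{i<t}w_i$.

1. **for** $t=1,\ldots,T$ **do**
2. &emsp;Form the mixed state distribution $q_t=W_t^{-1}\sum_{i<t}w_i\,d_{\pi_i}$.
3. &emsp;Set $r_t=-\log q_t$.
4. &emsp;Train to convergence on $r_t$ at temperature $\tau_t$, that is, let $\pi_t$ maximize (2).
5. **end for**
6. **return** the mixture that selects $\pi_t$ with probability $w_{t-1}/W_T$, for $1\le t\le T$.

Algorithm 1 exposes a parameter that both analyses set to zero, the planner's temperature. It is present in practice, since MaxEnt-V is implemented with Soft Actor-Critic (SAC; Haarnoja et al., 2018). We show that it can change the number of iterations exponentially.

Let $K$ bound the KL divergence between the trajectories of a maximum entropy policy and those of $\pi_0$. Our contributions are as follows.

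- **A guarantee without $|\mathcal S|$.** With exact oracles, equal weights and $\tau_t=1/t$, the entropy gaps of all trained policies sum to at most $K$ (Theorem 1). A summable schedule in $[0,1)$, including temperature zero, can need $e^{\Omega(K)}$ iterations (Proposition 1).
- **The exact minimax gap.** No deterministic method that alternates value queries and distribution queries can guarantee a gap below $K/T$ (Theorem 2). As $|\mathcal A|\to\infty$ with $T$ and $\gamma$ fixed, the minimax gap of these methods over all finite MDPs is $(1+o(1))\gamma\log|\mathcal A|/((1-\gamma)T)$.
- **The price of errors.** On finite MDPs with inexact training and estimation, the number of states enters logarithmically (Theorem 3). In the parameter range of Theorem 4, randomized methods with bounded reward-to-temperature ratio cannot avoid this.

## 2 PRELIMINARY

**Markov decision process:** The state and action spaces $\mathcal S,\mathcal A$ are standard Borel, the transition kernel is $P$, and the discount is $\gamma\in(0,1)$. The state space carries a finite measure $\lambda$, such as counting measure or Lebesgue measure on a bounded set. We assume that the initial law and all laws $P(\cdot|s,a)$ have $\lambda$-densities bounded by one constant. This constant enters none of our bounds. Finite MDPs always carry counting measure and satisfy the assumption.

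Policies may depend on the history. A mixture draws one policy at the start of the episode and is itself a policy.

**Induced state distributions:** Stop the trajectory at an independent time $I$ with $\Pr(I=i)=(1-\gamma)\gamma^i$. Let $\mathbb P_\pi$ be the law of $(s_0,a_0,\ldots,s_I)$, and let $d_\pi$ be the density of $s_I$. Define
$$H(d)=-\int d\log d\;\mathrm d\lambda,\qquad H^*=\sup_\pi H(d_\pi),\qquad \operatorname{Gap}(\pi)=H^*-H(d_\pi).$$
These quantities are finite. We write $\pi^*$ for a maximizer and $\langle d,r\rangle$ for $\mathbb E_{s\sim d}\,r(s)$. Logarithms are natural.

### 2.1 MAXENT-H AND MAXENT-V

MaxEnt-H builds its rewards with the weights $w_0=1$ and $w_t=\eta(1-\eta)^{-t}$. Its guarantee uses $\tilde O(|\mathcal S|/\varepsilon^2)$ iterations for gap $\varepsilon$. MaxEnt-V uses $w_t=1$. Its analysis requires the Hessian of the objective to have norm at most $\beta$. The Hessian of $H$ is $-\operatorname{diag}(1/d)$, whose norm is at least $|\mathcal S|$.

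Both methods also keep $\pi_0$ in the returned mixture. We work with the reward $-\log q_t$, which their nearest-neighbor reward is meant to estimate.

### 2.2 PLANNING AT POSITIVE TEMPERATURE

Fix a stationary initial policy $\pi_0$. By the chain rule, the *control cost* of $\pi$ is
$$\mathcal K(\pi):=\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_0})=\mathbb E_\pi\sum_{i\ge0}\gamma^{i+1}\,\mathrm{KL}\big(\pi(\cdot|s_0,a_0,\ldots,s_i)\,\|\,\pi_0(\cdot|s_i)\big).\tag{1}$$
If $\pi_0$ is uniform on a finite action set, every policy has $\mathcal K(\pi)\le\gamma\log|\mathcal A|/(1-\gamma)$.

The planner at temperature $\tau$ maximizes
$$J_{r,\tau}(\pi)=\langle d_\pi,r\rangle-\tau\mathcal K(\pi)\tag{2}$$
over policies of finite cost. These policies give no mass to $\{d_{\pi_0}=0\}$, and we set infinite rewards there to zero.

For uniform $\pi_0$, maximizing (2) is the SAC problem with entropy coefficient $\tau\gamma/(1-\gamma)$. For bounded $r$ and $\tau>0$, the maximum is attained by the softmax policy of the soft Bellman equation (see Geist et al., 2019). We use the following form of the Pythagorean inequality of Csiszár (1975).

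**Lemma 1** *Let $r$ be bounded below and $\tau>0$. Suppose that $\bar\pi$ attains a finite maximum of $J_{r,\tau}$. Then every $\pi$ of finite cost satisfies*
$$J_{r,\tau}(\pi)\le J_{r,\tau}(\bar\pi)-\tau\,\mathrm{KL}(d_\pi\|d_{\bar\pi}).$$

All proofs are in Appendix A.1.

## 3 ANALYSIS OF THE TEMPERATURE

We first show that uniform mixing is slow when the planner is cooled too quickly.

**Proposition 1** *Let $K>0$, $\tau_1,\ldots,\tau_T\in[0,1)$ and $\Gamma=\prod_{t\le T}(1-\tau_t)$. There are a finite deterministic MDP and an initial policy, with $\mathcal K(\pi^*)\le K$, on which Algorithm 1 with equal weights has gap at least*
$$\Gamma K/2-2\log T-2.$$

If $\sum_t\tau_t<\infty$, then $\Gamma$ stays bounded away from zero. A worst-case gap of one nat then requires $T=e^{\Omega(K)}$. If $\tau_t=c/t$ with $0<c<1$, then $\Gamma\asymp T^{-c}$, and the same target requires $T^c(1+\log T)=\Omega(K)$.

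A cold planner spends each iteration on the single rarest outcome. It suffices to keep the temperature as large as the relative weight of any one policy.

**Proposition 2** *Put $c_t=\max_{0\le i\le t}w_i$ and run Algorithm 1 with $\tau_t=c_t/W_t$. Suppose that the maxima in Step 4 are attained. Then, for every $T\ge1$ and every $\pi$ of finite cost,*
$$\sum_{t=1}^T w_{t-1}\big[H(d_\pi)-H(d_{\pi_t})\big]+W_T\,\mathrm{KL}(d_\pi\|q_T)\le c_T\,\mathcal K(\pi).\tag{3}$$

By concavity of $H$, the output has gap at most $\tau_T\mathcal K(\pi^*)$. For the weights of MaxEnt-H,
$$\tau_T=\max\{(1-\eta)^{T-1},\ \eta/(1-\eta)\}.$$
For any weights $\tau_T\ge1/T$, and equal weights attain this value at every $T$ simultaneously.

## 4 MAXENT-VERITAS AT TEMPERATURE 1/t

The equal-weight case is the following method.

**Algorithm 2** MaxEnt-V at temperature $1/t$

**Require:** Initial policy $\pi_0$.

1. **for** $t=1,\ldots,T$ **do**
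2. &emsp;Set $q_t=\frac1t\sum_{i<t}d_{\pi_i}$ and $r_t=-\log q_t$.
3. &emsp;Let $\pi_t$ maximize $\langle d_\pi,r_t\rangle-\mathcal K(\pi)/t$.
4. **end for**
5. **return** the uniform mixture $\pi_{\mathrm{mix},T}$ of $\pi_1,\ldots,\pi_T$.

It has no step size or smoothing parameter, and its schedule does not depend on $K$ or $T$.

**Theorem 1** *Suppose that the maxima in Algorithm 2 are attained. This holds in every finite MDP, and whenever $d_{\pi_0}$ is bounded away from zero. Then, for every $T\ge1$ and every policy $\pi$,*
$$H(d_{\pi_{\mathrm{mix},T}})\ \ge\ \frac1T\sum_{t=1}^TH(d_{\pi_t})\ \ge\ H(d_\pi)-\frac{\mathcal K(\pi)}{T}.$$
*In particular, if some maximum entropy policy has cost at most $K$, then*
$$\operatorname{Gap}(\pi_{\mathrm{mix},T})\le\frac KT\qquad\text{and}\qquad\sum_{t=1}^\infty\operatorname{Gap}(\pi_t)\le K.\tag{4}$$
*If $\pi_0$ is uniform on a finite action set, (4) holds with $K=\gamma\log|\mathcal A|/(1-\gamma)$.*

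The second bound in (4) shows that the individual policies become optimal too. Over an infinite run, at most $K/\varepsilon$ of them have gap above $\varepsilon$.

Inequality (3) also gives a coverage guarantee for the replay distribution. For every policy $\pi$,
$$\mathrm{KL}(d_\pi\|q_T)\le\operatorname{Gap}(\pi)+\mathcal K(\pi)/T.$$

## 5 OPTIMALITY ANALYSIS

In this section the MDP is finite and $\pi_0$ is uniform. A method knows $\mathcal S$, $\mathcal A$, $\gamma$ and the initial law. It learns about $P$ only through oracles. Section 5.1 treats exact oracles and Section 5.2 treats inexact ones.

### 5.1 CAN ANOTHER METHOD USE FEWER ITERATIONS?

We allow much more than Algorithm 1 uses.

A **value query** specifies a reward $r:\mathcal S\times\mathcal A\to\mathbb R$, a stationary policy $\nu$ and a number $\sigma\in[0,\infty]$. It returns the unique solution $Q$ of
$$Q(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=\sigma\log\sum_a\nu(a|s)e^{Q(s,a)/\sigma}.\tag{5}$$
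The endpoints are understood as limits. Thus $\sigma=0$ gives unregularized planning and $\sigma=\infty$ gives evaluation of $\nu$.

A **distribution query** specifies a stationary policy $\pi$ and returns $d_\pi$.

A **$(T,m)$-method** is deterministic and starts with $d_{\pi_0}$. In each of $T$ iterations it submits a batch of at most $m$ value queries, followed by a batch of at most $m$ distribution queries. Each batch may depend on all earlier answers. It returns any mixture of $\pi_0$, the policies in its distribution queries, and at most $m$ further stationary policies.

Algorithm 2 is a $(T,1)$-method. So are the versions of MaxEnt-H and MaxEnt-LA with exact critics and densities, as well as policy mirror descent with or without momentum.

**Theorem 2** *Fix $\gamma,\xi\in(0,1)$ and integers $T,m\ge1$.*

*(a) For every $K>0$ and every $(T,m)$-method, there is a finite MDP with $\mathcal K(\pi^*)\le K$ on which the output has gap at least $(1-\xi)K/T$.*

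*(b) For every sufficiently large $|\mathcal A|$ and every $(T,m)$-method, there is a finite MDP with $|\mathcal A|$ actions on which the output has gap at least*
$$(1-\xi)\,\frac{\gamma\log|\mathcal A|}{(1-\gamma)\,T}.$$

Together, Theorems 1 and 2 give, for all $K$, $T$, $m$ and $\gamma$,
$$\boxed{\ \inf_{(T,m)\text{-methods}}\ \ \sup_{\text{finite MDPs with }\mathcal K(\pi^*)\le K}\ \operatorname{Gap}\ =\ \frac KT\ }$$

This proves a precise form of the claim of Anonymous that $\eta$-based sampling is unnecessary. At temperature $1/t$, no other sampling rule improves even the constant in the worst-case guarantee. Neither does a different reward or a different policy update.

The proof keeps a shrinking set of actions that the method cannot tell apart. After each value query, we give these actions a common, nearly sparse transition law that agrees with the uniform law on every value function seen so far. We hide the change from all earlier distribution queries by adjusting the discarded actions. With $N$ possible outcomes, this shrinks the set by a factor of about $N$. After $T$ iterations, some surviving actions can still be made uniform. Using them gains about $\log N$ nats and costs about $T\log N$.

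### 5.2 WHAT DO TRAINING AND ESTIMATION ERRORS COST?

Call the oracles **$\delta$-accurate** if they satisfy two conditions.

- Given a state reward $r$ and $\tau>0$, the planner returns a policy whose value of (2) is within $\tau\delta^2$ of the maximum.
- Given $\pi$, the estimator returns a distribution $\hat d_\pi$ within total variation distance $\delta$ of $d_\pi$.

The errors may be adversarial and may vary between calls.

**Theorem 3** *Let $0<\delta\le1/2$ and $c=3+2\log|\mathcal S|/\log(1/\delta)$. Run Algorithm 2 with $\delta$-accurate oracles at temperature $c/t$, using $(1-\delta)\hat d_{\pi_i}+\delta/|\mathcal S|$ in place of $d_{\pi_i}$. If $\mathcal K(\pi^*)\le K$, then*
$$\operatorname{Gap}(\pi_{\mathrm{mix},T})\le\Big(3+\frac{2\log|\mathcal S|}{\log(1/\delta)}\Big)\frac KT+4\sqrt\delta\,\log\frac{e|\mathcal S|}{\delta}.$$

For a fixed target gap, both $T$ and $1/\delta$ can therefore be polylogarithmic in $|\mathcal S|$.

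For the lower bound, consider a randomized method that starts with an estimate of $d_{\pi_0}$. In each of $T$ iterations it calls the planner once, and then calls the estimator once on any policy. It may return any policy.

**Theorem 4** *Let $0<\delta\le1/10$, $|\mathcal S|\ge(T/\delta)^{24}$ and $0<K\le\gamma T\log(T/\delta)$. Suppose that the method's planner calls satisfy $\|r\|_\infty/\tau\le|\mathcal S|^{1/8}$. Then there are an MDP with $|\mathcal S|$ states and $\mathcal K(\pi^*)\le K$, and $\delta$-accurate oracles, for which*
$$\mathbb E\operatorname{Gap}\ge\frac{K}{40\,T}\cdot\frac{\log|\mathcal S|}{\log(T/\delta)}.$$

The method of Theorem 3 obeys this restriction, since $\|r_t\|_\infty/\tau_t\le T\log(1/\delta)$. In the range of Theorem 4, the two bounds agree up to an absolute constant whenever $\delta\le1/T$ and $\sqrt\delta\log(1/\delta)\le K/T$.

## 6 RELATED WORKS

**State Entropy Maximization** The oracle formulation is due to Hazan et al. (2019). The question studied here comes from Anonymous. Tiapkin et al. (2023) and Wolf et al. (2026) bound the number of samples, which is a different resource, and their bounds depend polynomially on $|\mathcal S|$. Geist et al. (2022) relate policy mixing to fictitious play. Zahavy et al. (2021) and Moreno et al. (2024) obtain $T^{-1/2}$ rates for concave utilities by no-regret and mirror descent methods. De Santi et al. (2025) solve the problem in one step for diffusion models, where every distribution on the support is feasible and the penalty acts on the state distribution itself. Regularized fictitious play has been analyzed for smooth objectives by Chen et al. (2023) and Lavigne & Pfeiffer (2023).

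**Relative Smoothness** Bounds of the form "divergence over $T$" are known for mirror descent and dual averaging (Bauschke et al., 2017; Lu et al., 2018). The closest upper bound is that of Léger (2021) for Sinkhorn's algorithm, which obtains relative smoothness from data processing. We borrow that idea and the dual averaging potential. Applied directly, they give a $K/T$ bound for a method that averages log-densities. The additional step in Proposition 2 carries the bound over to averages of densities, which is what policy mixing produces. We do not claim that Algorithm 2 is the only optimal method.

**Lower Bounds** Dragomir et al. (2022) show that the $1/T$ rate cannot be improved under general relative smoothness. Aguirre & Ostrovskii (2026) rule out acceleration of deterministic first-order methods for entropy-smooth objectives. In those works the adversary chooses the objective. In Theorem 2 the objective is Shannon entropy, the adversary chooses only the dynamics, and the method may evaluate arbitrary rewards in batches. The constant is also exact. Resisting oracles go back to Nemirovski & Yudin (1983), and perturbations orthogonal to past queries are used for matrix games by Kornowski & Shamir (2025). The trade-off between rounds and a logarithmic loss resembles the distributed lower bounds of Kuhn et al. (2016).

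## 7 CONCLUSION

With exact oracles, uniform mixing at temperature $1/t$ reaches gap $\varepsilon$ in $\lceil K/\varepsilon\rceil$ iterations. No deterministic method based on value and distribution queries needs fewer in the worst case. With inexact oracles, the number of states enters through its logarithm.

These results count iterations, not samples, and they do not analyze the nearest-neighbor estimator. Theorem 2 does not cover randomized methods with exact oracles. It also leaves room for faster rates when $|\mathcal A|$ is fixed and $T\to\infty$.

## REFERENCES

J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

Anonymous. Rethink maximum state entropy. Manuscript under double-blind review.

H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, 2017.

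F. Chen, Z. Ren, and S. Wang. Entropic fictitious play for mean field optimization problem. *JMLR*, 2023.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

R. De Santi, M. Vlastelica, Y.-P. Hsieh, Z. Shen, N. He, and A. Krause. Provable maximum entropy manifold exploration via diffusion models. *ICML*, 2025.

R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 2022.

M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

M. Geist et al. Concave utility reinforcement learning: The mean-field game viewpoint. *AAMAS*, 2022.

T. Haarnoja, A. Zhou, P. Abbeel, and S. Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. *ICML*, 2018.

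E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. *COLT*, 2025.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *Journal of the ACM*, 2016.

P. Lavigne and L. Pfeiffer. Generalized conditional gradient and learning in potential mean field games. *Applied Mathematics & Optimization*, 2023.

F. Léger. A gradient descent perspective on Sinkhorn. *Applied Mathematics & Optimization*, 2021.

H. Liu and P. Abbeel. Behavior from the void: Unsupervised active pre-training. *NeurIPS*, 2021.

H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.

B. M. Moreno, M. Brégère, P. Gaillard, and N. Oudjane. Efficient model-based concave utility reinforcement learning through greedy mirror descent. *AISTATS*, 2024.

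A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

D. Tiapkin et al. Fast rates for maximum entropy exploration. *ICML*, 2023.

F. Wolf, I. Fatkhullin, and N. He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144, 2026.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

## A APPENDIX

### A.1 PROOFS

#### A.1.1 PROOF OF LEMMA 1

For $0<\epsilon<1$, let $\pi_\epsilon$ select $\pi$ with probability $\epsilon$ and $\bar\pi$ otherwise. Expanding the logarithms gives
$$(1-\epsilon)\mathcal K(\bar\pi)+\epsilon\mathcal K(\pi)-\mathcal K(\pi_\epsilon)=(1-\epsilon)\mathrm{KL}(\mathbb P_{\bar\pi}\|\mathbb P_{\pi_\epsilon})+\epsilon\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_\epsilon}).$$
The reward term of $J=J_{r,\tau}$ is linear under mixing, so
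$$J(\bar\pi)\ge J(\pi_\epsilon)\ge(1-\epsilon)J(\bar\pi)+\epsilon J(\pi)+\tau\epsilon\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_\epsilon}).$$
Rearrange, divide by $\epsilon$, and let $\epsilon\to0$. Lower semicontinuity of KL gives $J(\bar\pi)-J(\pi)\ge\tau\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\bar\pi})$. The last state is a function of the stopped trajectory, so data processing completes the proof. ∎

#### A.1.2 PROOFS OF PROPOSITION 2 AND THEOREM 1

For policies of finite cost, define $\Psi_0(\pi)=-c_0\mathcal K(\pi)$ and
$$\Psi_t(\pi)=W_t\langle d_\pi,-\log q_t\rangle-c_t\mathcal K(\pi)\qquad(t\ge1).$$
The policy $\pi_t$ maximizes $\Psi_t$. Write $\Psi_t^*$ for the maximum, so that $\Psi_0^*=0$. The rewards are bounded below because the densities are bounded above.

Suppose that $\Psi_t^*<\infty$. Lemma 1, with zero reward when $t=0$, gives
$$\Psi_t(\pi)\le\Psi_t^*-c_t\,\mathrm{KL}(d_\pi\|d_{\pi_t}).\tag{6}$$
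In particular, this divergence is finite. By concavity of the logarithm,
$$-W_{t+1}\log q_{t+1}\le-W_t\log q_t-w_t\log d_{\pi_t},\tag{7}$$
where the first term on the right is absent for $t=0$.

Integrate (7) against $d_\pi$. Using $c_{t+1}\ge c_t$, then (6) and $w_t\le c_t$, we obtain
$$\begin{aligned}\Psi_{t+1}(\pi)&\le\Psi_t(\pi)+w_tH(d_\pi)+w_t\,\mathrm{KL}(d_\pi\|d_{\pi_t})\\&\le\Psi_t^*+w_tH(d_\pi).\end{aligned}$$
Hence $\Psi_{t+1}^*<\infty$, and taking $\pi=\pi_{t+1}$ gives $\Psi_{t+1}^*\le\Psi_t^*+w_tH(d_{\pi_{t+1}})$. Summing over $t$,
$$\sum_{t=1}^Tw_{t-1}H(d_{\pi_t})\ge\Psi_T^*\ge\Psi_T(\pi)=W_TH(d_\pi)+W_T\,\mathrm{KL}(d_\pi\|q_T)-c_T\mathcal K(\pi).$$
This is (3).

For Theorem 1, take $w_t=1$ and use concavity of $H$. The inequality is trivial for policies of infinite cost. To obtain (4), take $\pi=\pi^*$, or take the supremum over $\pi$ when all costs are bounded by (1). Finally, $q_t\ge d_{\pi_0}/t$. The rewards are thus bounded in both cases named in the theorem, and the maxima are attained. ∎

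#### A.1.3 TREE MDPS

All our lower bounds use the following family. The states are the words of length at most $D$ over $[N]=\{1,\ldots,N\}$, together with a state $\circ$. The process starts at the empty word with probability $\theta$, and at $\circ$ otherwise. The state $\circ$ and the words of length $D$ are absorbing. Each shorter word $x$ has a row-stochastic matrix $M^x\in\mathbb R^{\mathcal A\times N}$. Action $a$ at $x$ appends a letter drawn from row $a$.

Given a start at the empty word, let $Y_1,\ldots,Y_D$ be the letters drawn. The stopped word has length $\min(I,D)$, which is independent of these letters. The chain rule gives
$$H(d_\pi)=H_0+\theta\sum_{h=0}^{D-1}\gamma^{h+1}H_\pi(Y_{h+1}\mid Y_1,\ldots,Y_h),\tag{8}$$
where $H_0$ does not depend on $\pi$.

When $D=1$, write $M$ for the only matrix and $p$ for the law of the first action. A policy that follows $\pi_0$ at absorbing states has cost $\gamma\theta\,\mathrm{KL}(p\|\pi_0)$. Its expected reward is a constant plus $\gamma\theta\langle pM,r\rangle$. For $\tau>0$, the planner therefore returns
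$$p(a)\propto\pi_0(a)\exp\big((Mr)(a)/\tau\big).\tag{9}$$

Finally, let a distribution $\mu$ give mass at most $\rho$ to the complement of a nonempty set $B$, and let that complement have at most $N$ points. Conditioning on membership in $B$ gives
$$H(\mu)\le\log(2|B|)+\rho\log N.\tag{10}$$

#### A.1.4 PROOF OF PROPOSITION 1

We may assume $\Gamma K>4\log T+4$, since the claim is otherwise trivial. Put $\zeta=1/(2T^2)$, $k_1=K/\gamma$ and
$$k_{t+1}=k_t-T\zeta-\tau_t\big(k_t+\log(1/\zeta)\big).$$
Each step multiplies $k_t+\log(1/\zeta)$ by $1-\tau_t$ and subtracts $1/(2T)$. Hence
$$k_{T+1}\ge\Gamma k_1-\log(2T^2)-\tfrac12>2\log T+2.$$
Reading the recursion backwards shows that every $k_t+\log(1/\zeta)$ is positive, so $k_t$ decreases.

Let $N=\lfloor e^{k_{T+1}}/2\rfloor$, so that $N\ge e^{k_{T+1}}/4$. Take a tree with $D=1$, $\theta=1$ and $M$ the identity on $T+N$ actions and letters. Identify each policy with its first-action law.

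Set $\pi_0(j)=e^{-k_j}$ for $j\le T$. These masses sum to less than $1/2$. Spread the rest equally over the other $N$ actions, so that each gets at least $e^{-k_{T+1}}$. Every action has mass at least $e^{-k_1}$, and therefore $\mathcal K(\pi^*)\le\gamma k_1=K$.

We show by induction on $t\in\{1,\ldots,T\}$ that $\pi_t(j)\le\zeta\pi_0(j)$ for all $j>t$. Put $n_t=\sum_{i<t}\pi_i$, so that $r_t=-\log n_t$ on the leaves, up to a constant. The induction hypothesis gives $n_t(t)<e^{T\zeta-k_t}$. Also $n_t(j)\ge e^{-k_{t+1}}$ for $j>t$.

If $\tau_t=0$, then $n_t(j)>n_t(t)$, so $\pi_t(j)=0$. Otherwise (9) and $\pi_t(t)\le1$ give
$$\frac{\pi_t(j)}{\pi_0(j)}\le e^{k_t}\Big(\frac{n_t(t)}{n_t(j)}\Big)^{1/\tau_t}\le\exp\Big(k_t+\frac{T\zeta-k_t+k_{t+1}}{\tau_t}\Big)=\zeta.$$

The output thus puts mass at most $1/2$ outside the first $T$ actions. By (8) and (10), its gap is at least
$$\gamma\big(\tfrac12\log N-\log(2T)\big)\ge\gamma\big(\tfrac12\Gamma k_1-2\log T-2\big)\ge\tfrac12\Gamma K-2\log T-2.\qquad∎$$

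#### A.1.5 PROOF OF THEOREM 2

We first construct the adversary at a single state. Let $u$ be the uniform distribution on $[N]$. Fix $\rho\in(0,1)$ and an integer $n\ge1$, and put
$$L_N=T\log(4N/\rho)+\log(4/\rho).$$

**Lemma 2** *Suppose that $|\mathcal A|\ge ne^{L_N}$. Sets $\Pi_0,\mathcal V_1,\Pi_1,\ldots,\mathcal V_T,\Pi_T$ are presented in this order. The sets $\Pi_t$ contain distributions on $\mathcal A$, at most $n$ in total, and $\Pi_0$ contains the uniform distribution. The sets $\mathcal V_t\subset\mathbb R^N$ contain at most $n-1$ vectors in total.*

*One can choose row-stochastic matrices $M_0$ at the start, $M_t$ just after $\mathcal V_t$, and $M_{T+1}$ at the end, so that:*

1. *$M_{T+1}v=M_tv$ for $v\in\mathcal V_t$, and $pM_{T+1}=pM_t$ for $p\in\Pi_t$.*
2. *At least $e^{-L_N}|\mathcal A|$ rows of $M_{T+1}$ equal $u$.*
3. *Some set $B$ with $|B|\le(T+1)n$ has mass at least $1-\rho$ under $pM_{T+1}$ for every $p\in\bigcup_t\Pi_t$.*

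*Proof.* **Sparse rows.** For $0\le t\le T$, consider the distributions $b$ on $[N]$ with $\langle b,v\rangle=\langle u,v\rangle$ for all $v\in\mathcal V_1\cup\cdots\cup\mathcal V_t$. They form a polytope containing $u$. It is defined by nonnegativity and at most $n$ equations, so a vertex $b_t$ has at most $n$ nonzero entries. Set
$$g_t=(1-\rho)b_t+\rho u\quad(t\le T),\qquad g_{T+1}=u.$$
Also set $\kappa_t=\rho/N$ for $1\le t\le T$, and $\kappa_{T+1}=\rho$. Then, entrywise,
$$\kappa_tg_t\le\rho/N\le g_{t-1}\qquad(1\le t\le T+1).\tag{11}$$

**The update.** Let $\mathcal A_0=\mathcal A$, and let every row of $M_0$ be $g_0$. Suppose that the rows of $M_{t-1}$ indexed by $\mathcal A_{t-1}$ equal $g_{t-1}$. Consider the column vectors $z\in\mathbb R^{\mathcal A}$ that vanish outside $\mathcal A_{t-1}$ and satisfy
$$-\kappa_t\le z\le1,\qquad\langle p,z\rangle=0\quad\text{for all }p\in\Pi_0\cup\cdots\cup\Pi_{t-1}.$$
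They form a polytope containing $0$. Choose a vertex $z_t$, and define
$$M_t=M_{t-1}+z_t\,(g_t-g_{t-1}),\qquad\mathcal A_t=\{a:z_t(a)=1\}.$$

A changed row has the form $(1-z)g_{t-1}+zg_t$ with $-\kappa_t\le z\le1$. It sums to one. It is nonnegative by convexity when $z\ge0$, and by (11) when $z<0$. The rows indexed by $\mathcal A_t$ equal $g_t$, so the construction continues up to $t=T+1$.

**Property 1.** Let $j>t$. For $v\in\mathcal V_t$, both $\langle g_j,v\rangle$ and $\langle g_{j-1},v\rangle$ equal $\langle u,v\rangle$. For $p\in\Pi_t$, we have $\langle p,z_j\rangle=0$. Update $j$ therefore changes neither $Mv$ nor $pM$.

**Property 2.** At a vertex, at most $n$ coordinates in $\mathcal A_{t-1}$ lie strictly between $-\kappa_t$ and $1$. Thus at most $|\mathcal A_t|+n$ of them exceed $-\kappa_t$. The coordinates sum to zero, because $\Pi_0$ contains the uniform distribution. Hence
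$$|\mathcal A_t|+n\ge\frac{\kappa_t}{1+\kappa_t}|\mathcal A_{t-1}|\ge\frac{\kappa_t}{2}|\mathcal A_{t-1}|.$$
So $|\mathcal A_t|\ge\kappa_t|\mathcal A_{t-1}|/4$ whenever the latter quantity is at least $n$. Since $\prod_{t=1}^{T+1}(\kappa_t/4)=e^{-L_N}$ and $|\mathcal A|\ge ne^{L_N}$, induction shows that this condition holds at every step. Thus $|\mathcal A_{T+1}|\ge e^{-L_N}|\mathcal A|$.

**Property 3.** Let $B$ be the union of the supports of $b_0,\ldots,b_T$. For $t\le T$, every entry of $M_t$ in a column outside $B$ equals $\rho/N$. Property 1 gives the claim. ∎

**Answering the method.** Put $n=m(T+1)+1$ and $\rho=\xi/2$. Take a tree MDP with $|\mathcal A|\ge ne^{L_N}$, and run one copy of Lemma 2 at each nonabsorbing word $x$. Set $\Pi_0^x=\{\pi_0(\cdot|x)\}$, and compute the initial answer $d_{\pi_0}$ from the matrices $M_0^x$.

To answer the value queries of iteration $t$, process the words from longest to shortest. The values at absorbing states do not depend on the matrices. When we reach $x$, each query has already determined the vector $v=(V(xy))_{y\in[N]}$ of values at the children of $x$. Present these vectors as $\mathcal V_t^x$ and obtain $M_t^x$. For each query, set
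$$Q(x,\cdot)=r(x,\cdot)+\gamma M_t^xv,$$
and compute $V(x)$ from (5).

Answer the distribution queries of iteration $t$ using the matrices $M_t^x$. For each queried $\pi$, put $\pi(\cdot|x)$ into $\Pi_t^x$. When the method stops, also put its further output policies into $\Pi_T^x$. This is allowed because $M_T^x$ does not depend on $\Pi_T^x$. Each copy receives at most $mT\le n-1$ vectors and at most $n$ distributions.

Let the true MDP have the matrices $M_{T+1}^x$. By Property 1, every reported $Q$ solves (5) in this MDP, and that solution is unique. The distribution $d_\pi$ depends only on the products $\pi(\cdot|x)M^x$, so every reported distribution is also correct. The method is deterministic, and hence produces this same transcript and output on the true MDP.

**The gap.** Put $G=\theta\sum_{h<D}\gamma^{h+1}$. Let $\pi^*$ choose uniformly among the actions whose row is $u$, and follow $\pi_0$ at absorbing states. It makes every conditional entropy in (8) equal to $\log N$, so it is optimal. By (1) and Property 2,
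$$\mathcal K(\pi^*)\le GL_N.\tag{12}$$

Under the output mixture, the law of the next letter given $x$ is a convex combination of laws $pM_{T+1}^x$ with $p\in\bigcup_t\Pi_t^x$. Property 3, (8) and (10) give
$$\operatorname{Gap}\ge GE_N,\qquad E_N=(1-\rho)\log N-\log\big(2(T+1)n\big).\tag{13}$$
As $N\to\infty$, we have $E_N/L_N\to(1-\rho)/T$.

**Part (a).** Take $D=1$. Choose $N$ so large that $E_N/L_N\ge(1-\xi)/T$ and $\gamma L_N\ge K$. Set $|\mathcal A|=\lceil ne^{L_N}\rceil$ and $\theta=K/(\gamma L_N)$. Then $G=K/L_N$, and (12) and (13) give the claim.

**Part (b).** Take $\theta=1$, and fix $D$ with $(1-\gamma^D)(1-\rho)>1-\xi$. Let $N$ be the largest integer with $ne^{L_N}\le|\mathcal A|$. As $|\mathcal A|\to\infty$, we have $N\to\infty$ and $L_N/\log|\mathcal A|\to1$. Since $G=\gamma(1-\gamma^D)/(1-\gamma)$, the claim follows from (13). ∎

#### A.1.6 PROOF OF THEOREM 3

Let $\bar\pi_t$ be an exact maximizer for the reward and temperature actually used at iteration $t$, with $\bar\pi_0=\pi_0$. Write
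$$p_t=d_{\bar\pi_t},\qquad\tilde p_t=(1-\delta)\hat d_{\pi_t}+\delta/|\mathcal S|.$$
Lemma 1 gives $\mathrm{KL}(d_{\pi_t}\|p_t)\le\delta^2$. By Pinsker's inequality $\mathrm{TV}(d_{\pi_t},p_t)\le\delta$, and hence $\mathrm{TV}(\tilde p_t,p_t)\le3\delta$.

Put $\Lambda=\log(|\mathcal S|/\delta)$ and $\kappa=c-1=2\Lambda/\log(1/\delta)$. On the support of $p_t$, the function $f=\log(p_t/\tilde p_t)$ is at most $\Lambda$. For any $d\ll p_t$, the Gibbs variational inequality gives
$$\mathrm{KL}(d\|\tilde p_t)-c\,\mathrm{KL}(d\|p_t)=\mathbb E_df-\kappa\,\mathrm{KL}(d\|p_t)\le\kappa\log\mathbb E_{p_t}e^{f/\kappa}\le\mathbb E_{p_t}\big[\kappa(e^{f/\kappa}-1)\big].$$
The integrand is nonpositive where $f\le0$. Where $f>0$, we use $f\le(1+f)(1-e^{-f})$ to get
$$\kappa(e^{f/\kappa}-1)\le fe^{\Lambda/\kappa}\le(1+\Lambda)(1-e^{-f})\,\delta^{-1/2}.$$
Since $\mathbb E_{p_t}(1-e^{-f})_+=\mathrm{TV}(p_t,\tilde p_t)$, it follows that
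$$\mathrm{KL}(d\|\tilde p_t)\le c\,\mathrm{KL}(d\|p_t)+e_\delta,\qquad e_\delta=3(1+\Lambda)\sqrt\delta.\tag{14}$$

Now let $q_t=\frac1t\sum_{i<t}\tilde p_i$ and $\Psi_t(\pi)=t\langle d_\pi,-\log q_t\rangle-c\,\mathcal K(\pi)$, with $\Psi_0=-c\,\mathcal K$. The maximizer of $\Psi_t$ is $\bar\pi_t$. Concavity of the logarithm, Lemma 1 and (14) give
$$\Psi_{t+1}(\pi)\le\Psi_t(\pi)+H(d_\pi)+\mathrm{KL}(d_\pi\|\tilde p_t)\le\Psi_t^*+H(d_\pi)+e_\delta.$$
Summing as in A.1.2 yields
$$H\Big(\frac1T\sum_{t=1}^Tp_t\Big)\ge\frac1T\sum_{t=1}^TH(p_t)\ge H^*-\frac{cK}{T}-e_\delta.$$

The distribution on the left is within total variation distance $\delta$ of $d_{\pi_{\mathrm{mix},T}}$. Apply Fano's inequality to a maximal coupling of the two. Their entropies differ by at most $\delta\log|\mathcal S|+\delta\log(e/\delta)=\delta(1+\Lambda)$. Adding this to $e_\delta$ proves the theorem. ∎

#### A.1.7 PROOF OF THEOREM 4

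**A random instance.** Take a tree with $D=1$ and $N=|\mathcal S|-2$, and let $u$ be uniform on $[N]$. Put
$$\ell=\lceil12T/\delta\rceil,\qquad k=\lceil|\mathcal S|^{1/2}\rceil,\qquad\mathcal A=[\ell]^{T+1},\qquad\theta=\frac{K}{\gamma(T+1)\log\ell}\le1.$$
Draw $a^*$ uniformly from $\mathcal A$. Let $\mathcal A_t$ be the set of actions that agree with $a^*$ in the first $t$ coordinates. Independently, let each of $b_0,\ldots,b_T$ be the empirical distribution of $k$ independent draws from $u$.

In the true matrix $M$, the rows in $\mathcal A_t\setminus\mathcal A_{t+1}$ equal $b_t$, and row $a^*$ equals $u$. Choosing $a^*$ is optimal and has cost $K$. Let $M_t$ be obtained from $M$ by replacing every row in $\mathcal A_t$ with $b_t$. This matrix depends only on $b_0,\ldots,b_t$ and the first $t$ coordinates of $a^*$.

**A simulated run.** Answer the initial call exactly for $M_0$, and the calls of iteration $t$ exactly for $M_t$. Let $p_t$ be the first-action law of the policy sent to the estimator at iteration $t$, with $p_0=\pi_0$. Let $\hat p$ be that of the output. Consider two events.

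- (i) $|\langle b_j-u,r_t\rangle|\le\tau_t\delta^2/4$ for all $1\le t\le j\le T$.
- (ii) $p_t(\mathcal A_{t+1})\le\delta$ for all $0\le t\le T$, and $\hat p(a^*)\le\delta$.

For $j\ge t$, the pair $(r_t,\tau_t)$ is independent of $b_j$. Given this pair, $\langle b_j-u,r_t\rangle/\tau_t$ has mean zero and variance at most $|\mathcal S|^{1/4}/k$. By Chebyshev's inequality, (i) fails with probability at most $16T^2\delta^{-4}|\mathcal S|^{-1/4}\le1/4$.

Coordinate $t+1$ of $a^*$ is independent of $p_t$ and the first $t$ coordinates taken together. So $\mathbb E\,p_t(\mathcal A_{t+1})\le1/\ell$, and likewise $\mathbb E\,\hat p(a^*)\le1/\ell$. By Markov's inequality, (ii) fails with probability at most $(T+2)/(\ell\delta)\le1/4$.

**Validity of the answers.** On (i), the logits in (9) for $M_t$ and $M$ differ by at most $\delta^2/2$. The log-probabilities of the two softmax laws then differ by at most $\delta^2$, so their KL divergence is at most $\delta^2$. The simulated policy therefore loses at most $\gamma\theta\tau_t\delta^2\le\tau_t\delta^2$ in the true objective.

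On (ii), each simulated estimate has total variation error at most $\delta$, because $M_t$ and $M$ differ only on $\mathcal A_{t+1}$.

Define the actual oracles to give the answer for $M_t$ whenever it is $\delta$-accurate for $M$, and the exact answer otherwise. These oracles are always valid. With probability at least $1/2$, both events hold and the actual run equals the simulated one.

**The gap.** On both events, $\hat pM$ puts mass at least $1-\delta$ on at most $(T+1)k$ letters. By (8) and (10),
$$\operatorname{Gap}\ge\gamma\theta\big[0.9\log N-\log(2(T+1)k)\big]\ge\gamma\theta\big[0.4\log|\mathcal S|-\log(16T)\big]\ge0.3\,\gamma\theta\log|\mathcal S|.$$
Here we used $N\ge|\mathcal S|/2$, $k\le2|\mathcal S|^{1/2}$ and $16T\le(T/\delta)^2\le|\mathcal S|^{1/12}$.

Since $\ell\le(T/\delta)^3$, we have $\gamma\theta\ge K/(6T\log(T/\delta))$. The gap is always nonnegative, so its average over the instance and the method's randomness is at least $K\log|\mathcal S|/(40T\log(T/\delta))$. Some fixed instance has expected gap at least this average. ∎
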